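\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\B}{\mathbb B}
\newcommand{\EE}{\mathbb E}
\newcommand{\Sym}{\mathbb S}
\newcommand{\X}{\mathcal X}
\newcommand{\msa}{\widehat\mu}
\newcommand{\covsa}{\widehat\Sigma}
\newcommand{\opt}{^\star}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Counterfactual Plans under Distributional Ambiguity:\\ An Exact Semidefinite Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
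A counterfactual plan offers several ways to reverse the decision of a classifier, and all of them should survive a retraining of the model. Bui, Nguyen and Nguyen (2022) bound the worst-case probability of this event for a fixed plan when the moments of the future parameters lie in a Gelbrich ball. Optimizing their bound over the plan is a bilinear problem, which they address by heuristics. We solve it exactly. If each counterfactual ranges over its own convex set, one semidefinite program delivers the best worst-case validity and a plan that attains it, even though validity is not quasiconcave in the plan. This plan has the same guarantee as a clairvoyant planner who sees the future classifier. Both statements extend to unimodal distributions. When the counterfactuals share a budget, we show that the problem is strongly NP-hard, and that one semidefinite program achieves at most twice the optimal risk with at most twice the budget.
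\end{abstract}

\section{Introduction}

A person who is refused a loan by an algorithm may ask what would change the decision. A counterfactual explanation answers with a modified profile that the classifier accepts \citep{wachter}. One applicant may prefer to repay a debt and another to borrow less, so it is useful to offer a plan with several counterfactuals \citep{mothilal}. Acting on the advice takes time, and meanwhile the model may be retrained. The plan should therefore come with a guarantee for the future classifier.

\citet{bui} describe the future parameters by a mean and a covariance matrix that are known up to a Gelbrich distance. Their main result (Theorem~2.2 there) builds on the generalized Chebyshev inequality of \citet{vbc}. For a \emph{fixed} plan, it evaluates the worst-case probability that every counterfactual has a positive score. They observe that the program becomes bilinear when the plan varies, and so they improve plans by heuristic corrections and by optimizing a proxy for validity. Later methods optimize a single counterfactual against Gelbrich ambiguity \citep{dirrac} or against a set of competing models \citep{ellice,jabbari}.

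The same obstacle is familiar from joint chance constraints. Following \citet{chen}, \citet{zymler} attach a scaling parameter to each uncertain inequality. For known mean and covariance, they prove that the resulting approximation is essentially exact at the best scaling. Their problem is biconvex, and they alternate between scalings and decisions. The convex cases identified by \citet{hanasusanto} and \citet{xie18} require a single inequality, or moment constraints that are single, linear or positively homogeneous. \citet{vanparys} sharpen the Chebyshev bound under unimodality, again for a fixed polytope.

\medskip\noindent\textbf{Contributions.} We pass from the sharp bound for a given plan to the sharp bound for the best plan. We provide
\begin{enumerate}
\item an exact convex program for the largest worst-case validity over a product of convex action sets, for every Gelbrich radius, with or without unimodality. Its value equals the guarantee of a clairvoyant planner. The bound of \citet{bui} is the case of singleton action sets without unimodality.
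\item an optimal correction of a plan when all counterfactuals may move. Its validity can tend to one while that of the Mahalanobis correction of \citet{bui} tends to zero. Limiting the number of moved counterfactuals, or their total displacement, makes the problem hard.
\item a construction under a shared budget. For any $\beta>1$, it spends at most $\beta$ times the budget and has at most $\beta/(\beta-1)$ times the optimal risk.
\end{enumerate}
These results appear in Sections~\ref{sec:bounds}, \ref{sec:corr} and~\ref{sec:budget}, respectively. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:nonlinear} treats nonlinear classifiers.

\medskip\noindent\textbf{General setup.} The classifier with parameter $\theta\in\R^d$ accepts $x\in\R^d$ if $\theta^\top x\ge0$. A plan $\{x_j\}$ is a list of $J$ points of $\R^d$.

\begin{definition}[Joint validity]
A plan $\{x_j\}$ is valid for $\theta$ if $\theta^\top x_j\ge0$ for every $j$.
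\end{definition}

\noindent\textbf{Notations.} We write $[J]=\{1,\dots,J\}$ and $\cone(\X)=\{\kappa x:\kappa\ge0,\ x\in\X\}$. The symmetric (positive semidefinite) matrices of order $d$ form the set $\Sym^d$ ($\Sym^d_+$). The Euclidean, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We set $1/\infty=0$.

\section{Validity Bounds of Optimal Counterfactual Plans}\label{sec:bounds}

In this section, we determine the best guarantee that any admissible plan can have. Fix nominal moments $(\msa,\covsa)\in\R^d\times\Sym^d_+$ for the future parameter $\tilde\theta$ and a radius $\rho\ge0$. We assume throughout that $\covsa\succ0$ or $\rho>0$.

\begin{definition}[Gelbrich ambiguity set]
Let $\mathcal U$ be the set of pairs $(\mu,\Sigma)\in\R^d\times\Sym^d_+$ with
\[
\|\mu-\msa\|^2+\Tr\big[\Sigma+\covsa-2(\covsa^{1/2}\Sigma\covsa^{1/2})^{1/2}\big]\le\rho^2 .
\]
The set $\B$ consists of the distributions on $\R^d$ whose mean and covariance form a pair in $\mathcal U$.
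\end{definition}

\begin{definition}[Unimodality; \citealp{olshen}]
For $\alpha\in(0,\infty]$, the set $\B_\alpha$ consists of the members of $\B$ that are laws of $\msa+U^{1/\alpha}\zeta$, where $U$ is uniform on $(0,1)$ and independent of the random vector $\zeta$.
\end{definition}

Thus $\B_\infty=\B$ is the ambiguity set of \citet{bui}. The choice $\alpha=d$ covers the densities that are nonincreasing along rays from $\msa$. The \emph{validity} and the \emph{risk} of a plan are
\[
L_\alpha(\{x_j\})=\inf_{\QQ\in\B_\alpha}\QQ\big(\tilde\theta^\top x_j\ge0\ \ \forall j\in[J]\big),\qquad R_\alpha(\{x_j\})=1-L_\alpha(\{x_j\}).
\]

\begin{definition}[Action set]
An action set is a nonempty compact convex set $\X\subset\R^d\setminus\{0\}$. If $\alpha<\infty$, we also require $\msa^\top x>0$ for all $x\in\X$.
\end{definition}

Counterfactual $j$ is chosen from its own action set $\X_j$. This set can limit the distance to the input and freeze immutable features. Diversity can be enforced by taking the sets far apart, or by letting them act on different features. The origin is excluded automatically if one coordinate encodes the bias.

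\medskip\noindent\textbf{Worst-case quadratic expectations.} The law of $\msa+U^{1/\alpha}\zeta$ lies in $\B_\alpha$ exactly when the moment matrix $\Omega(\zeta)=\EE[(\zeta,1)(\zeta,1)^\top]$ lies in
\[
\mathcal V_\alpha=\left\{\begin{bmatrix}(1+\frac2\alpha)(\Sigma+mm^\top)&(1+\frac1\alpha)m\\(1+\frac1\alpha)m^\top&1\end{bmatrix}:(\msa+m,\Sigma)\in\mathcal U\right\}.
\]
Let $h_\alpha(W)=\max_{\Omega\in\mathcal V_\alpha}\Tr[W\Omega]$. Write $W=\left[\begin{smallmatrix}P&w\\w^\top&t\end{smallmatrix}\right]$, $P_\alpha=(1+\frac2\alpha)P$ and $w_\alpha=(1+\frac1\alpha)w$. If $\rho=0$, then $h_\alpha(W)=t+\Tr[P_\alpha\covsa]$. If $\rho>0$, the support function of the Gelbrich ball \citep{kuhn} gives
\begin{equation}\label{eq:h}
h_\alpha(W)=\left\{\begin{array}{cl}
\min& t+\gamma(\rho^2-\Tr\covsa)+r+\Tr Z\\
\text{s.t.}&\gamma\ge0,\ r\in\R,\ Z\in\Sym^d\\[2pt]
&\begin{bmatrix}\gamma I-P_\alpha&w_\alpha\\w_\alpha^\top&r\end{bmatrix}\succeq0,\quad
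\begin{bmatrix}\gamma I-P_\alpha&\gamma\covsa^{1/2}\\\gamma\covsa^{1/2}&Z\end{bmatrix}\succeq0.
\end{array}\right.
\end{equation}
Lemma~\ref{lem:moments} verifies these facts.

\medskip\noindent\textbf{Optimal bound.} For $s\ge0$ and $y$ in the cone of an action set, define
\[
A(s,y)=\begin{bmatrix}0&-y/2\\-y^\top/2&s-\varphi(s,\msa^\top y)\end{bmatrix},\qquad
\varphi(s,b)=\begin{cases}b&\text{if }\alpha=\infty,\\(\alpha+1)\,s^{\frac1{\alpha+1}}(b/\alpha)^{\frac\alpha{\alpha+1}}&\text{if }\alpha<\infty.\end{cases}
\]
The function $\varphi$ is concave and positively homogeneous. Hence $W\succeq A(s,y)$ defines a convex cone in $(W,s,y)$. The next theorem is our main result.

\begin{theorem}[Optimal validity]\label{thm:main}
For any $\alpha\in(0,\infty]$ and any action sets $\X_1,\dots,\X_J$, the convex program
\begin{equation}\label{eq:main}
V\opt=\left\{\begin{array}{cl}
\min&h_\alpha(W)\\
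\mathrm{s.t.}&W\in\Sym^{d+1}_+\\
&y_j\in\cone(\X_j),\quad W\succeq A(1,y_j)\qquad\forall j\in[J]
\end{array}\right.
\end{equation}
has an optimal solution, and
\begin{equation}\label{eq:minimax}
\max_{x_j\in\X_j\ \forall j}L_\alpha(\{x_j\})\;=\;1-V\opt\;=\;\inf_{\QQ\in\B_\alpha}\QQ\big(\forall j\in[J]\ \ \exists x\in\X_j:\ \tilde\theta^\top x\ge0\big).
\end{equation}
If $(W,y)$ is feasible and $y_j=\kappa_jx_j$ with $\kappa_j\ge0$ and $x_j\in\X_j$, then $R_\alpha(\{x_j\})\le h_\alpha(W)$. In particular, every optimal solution of~\eqref{eq:main} yields an optimal plan.
\end{theorem}

Suppose that the $\X_j$ are semidefinite representable, as balls and polytopes are, and that $\alpha$ is rational or infinite. Then $\cone(\X_j)$ is described by homogenizing the description of $\X_j$, and $\varphi$ is linear or a multiple of a weighted geometric mean. Together with~\eqref{eq:h}, this makes~\eqref{eq:main} a linear semidefinite program. Apart from the descriptions of the $\X_j$ and of $\varphi$, it has $J+3$ matrix inequalities of order at most $2d$. Finding the best plan thus takes a program of the same order of size as the one \citet{bui} use to evaluate a single plan.

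For singletons and $\alpha=\infty$, the value $1-V\opt$ equals their bound $L\opt$; see~\eqref{eq:union}. Their Theorem~2.2 states that $L\opt\le L_\infty(\{x_j\})$, and~\eqref{eq:minimax} shows that this is an equality.

The numbers $\kappa_j$ play the role of the scaling parameters of \citet{zymler}. We absorb them into the decisions by the classical substitution of \citet{charnes}, which \citet{bui} apply to one counterfactual at a time in their heuristic. The point is that it can be applied to all counterfactuals at once, inside the exact joint bound. For $\rho=0$ and $\alpha=\infty$, this observation and the exactness result of \citet{zymler} already lead to the first equality in~\eqref{eq:minimax}. The function $\varphi$ comes from the tangent lines to the tail function of \citet{vanparys}, parametrized so that convexity survives the substitution.

\medskip\noindent\textbf{Value of foresight.} The right-hand side of~\eqref{eq:minimax} is the guarantee of a planner who selects the plan after observing $\tilde\theta$. Therefore randomizing the plan, learning $\QQ$, or revising the plan after retraining cannot improve the worst case. This depends on the ambiguity set and fails for a single distribution. For example, let $J=1$ and $\X_1=\{1\}\times[-1,1]$, and let $\tilde\theta=(-1,\pm2)$ with equal probabilities. The clairvoyant planner always succeeds, whereas a fixed plan succeeds with probability at most $1/2$.

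\medskip\noindent\textbf{Hidden concavity.} The problem is not convex in the plan itself. The next result shows that a concavity inequality holds once each counterfactual may move at its own speed.

\begin{proposition}[Geometry of validity]\label{prop:geometry}
(i) Let $\alpha=\infty$, $\rho=0$ and $d=J=2$. For every $p\in(0,1)$, there are nominal moments for which the plans with validity at least $p$ form a nonconvex set.

(ii) For any $\alpha$ and $\rho$, let $\{x_j\}$ and $\{x_j'\}$ be plans in $\prod_j\X_j$ with positive validity. There are continuous parametrizations $x_j(t)$, $t\in[0,1]$, of the segments from $x_j$ to $x_j'$ such that
\[
L_\alpha(\{x_j(t)\})\ge(1-t)L_\alpha(\{x_j\})+tL_\alpha(\{x_j'\}).
\]
Hence every local maximizer of $L_\alpha$ on $\prod_j\X_j$ with positive validity is a global maximizer.
\end{proposition}

\section{Optimal Counterfactual Plan Corrections}\label{sec:corr}

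We now take $\alpha=\infty$ and revisit the correction problem of \citet[Section~3]{bui}. Given a plan $\{x_j\}$, at most $K$ counterfactuals may be moved, each by a distance of at most $\Delta<\min_j\|x_j\|$. The aim is to maximize validity.

\subsection{Full Correction}

For $K=J$, Theorem~\ref{thm:main} with $\X_j=\{x:\|x-x_j\|\le\Delta\}$ gives an optimal correction. The Mahalanobis correction of \citet{bui} instead maximizes $\msa^\top x/(x^\top\covsa x)^{1/2}$ over each ball separately. This ignores that a plan is safer when its counterfactuals tend to fail together, and the loss can be almost total.

\begin{proposition}[Loss of the Mahalanobis correction]\label{prop:maha}
For every $J$, there is an instance with $K=J$, $d=J+2$ and $\rho=0$ in which the Mahalanobis correction has validity at most $16/(16+\sqrt J)$, while the optimal correction has validity at least $\sqrt J/(2+\sqrt J)$.
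\end{proposition}

\subsection{Partial Correction}

For $K<J$, the admissible plans no longer form a product set. One can solve $\binom JK$ instances of~\eqref{eq:main}, which is practical for small plans. To see whether more is possible, consider two problems:
\begin{itemize}
\item[(C)] minimize the risk by moving at most $K$ counterfactuals, each by at most $\Delta$;
\item[(P)] minimize the risk of $\{x_j'\}$ subject to $x_j'\in\X_j$ and $\sum_j\|x_j'-x_j\|_1\le B$, where each action set $\X_j$ is a line segment.
\end{itemize}
The Almost-Exponential Time Hypothesis (Almost-ETH) states that, for every constant $c<1$, no algorithm decides 3SAT on $n$ variables in time $O(2^{n^c})$ \citep{manurangsi}.

\begin{theorem}[Hardness of coupled corrections]\label{thm:hard}
Problems (C) and (P) are strongly NP-hard, even if $\rho=0$ and $\covsa$ is a multiple of the identity. Under Almost-ETH, for every $\varepsilon\in(0,1)$, no polynomial-time algorithm approximates the optimal risk of either problem within a factor $2^{(\log d)^{1-\varepsilon}}$.
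\end{theorem}

The feasible set of (P) is a polytope. So unless $\mathrm P=\mathrm{NP}$, the tractability in Theorem~\ref{thm:main} does not extend from products to arbitrary convex sets of plans.

\section{Counterfactual Plan Construction under a Budget}\label{sec:budget}

Proximity is often measured by the average cost of the counterfactuals, which couples them as in Theorem~\ref{thm:hard}. We show in this section that any fixed relative slack in the budget permits a constant-factor guarantee. Both $\alpha$ and $\rho$ are again arbitrary.

\medskip\noindent\textbf{Prices.} For each $j$, let $\X_{j0}\subseteq\dots\subseteq\X_{jn_j}$ be action sets with prices $0\le c_{j0}\le\dots\le c_{jn_j}$. A counterfactual $x\in\X_{jn_j}$ has price $c_j(x)=\min\{c_{jk}:x\in\X_{jk}\}$. For $B\ge\sum_jc_{j0}$, let $R\opt(B)$ be the least risk of a plan with $\sum_jc_j(x_j)\le B$.

\medskip\noindent\textbf{Relaxation.} We let $s_{jk}\in[0,1]$ stand for the indicator of $x_j\in\X_{jk}$, and solve
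\begin{equation}\label{eq:budget}
\begin{array}{cl}
\min&h_\alpha(W)\\
\text{s.t.}&W\succeq0,\quad s_{jk}\in[0,1],\quad s_{jn_j}=1\\
&y_{jk}\in\cone(\X_{jk}),\quad W\succeq A(s_{jk},y_{jk})\qquad\forall j\in[J],\ 0\le k\le n_j\\[2pt]
&\sum_j\big[c_{j0}+\sum_{k<n_j}(c_{j,k+1}-c_{jk})(1-s_{jk})\big]\le B.
\end{array}
\end{equation}

\begin{theorem}[Budgeted construction]\label{thm:budget}
Problem~\eqref{eq:budget} has an optimal solution, and its value is at most $R\opt(B)$. Given such a solution and $\beta>1$, let $k_j$ be the least $k$ with $s_{jk}\ge1-1/\beta$. Choose $x_j\in\X_{jk_j}$ such that $y_{jk_j}$ is a nonnegative multiple of $x_j$. Then
\[
\sum_jc_j(x_j)\le\beta B\qquad\text{and}\qquad R_\alpha(\{x_j\})\le\frac\beta{\beta-1}\,R\opt(B).
\]
\end{theorem}

The threshold-and-scale rounding follows \citet{xie20}, who use it for chance-constrained covering problems. We scale the certificate $W$, whereas they scale the decision.

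\begin{corollary}[Partial correction]\label{cor:partial}
For problem (C) with $K\ge1$, one semidefinite program yields two plans. The first moves fewer than $2K$ counterfactuals and has at most twice the optimal risk. The second moves at most $K$ and has at most $K+1$ times the optimal risk.
\end{corollary}

\noindent\textbf{Proximity.} Suppose that $x_j\in\X_j$ incurs a nonnegative convex cost $c(x_j,x_0)$ relative to the input $x_0$. Fix $\delta>0$ and round the costs up to multiples of $\delta B/J$. This produces chains of at most $\lceil J/\delta\rceil+1$ nonempty sublevel sets and raises the total cost by at most $\delta B$. Theorem~\ref{thm:budget} with budget $(1+\delta)B$ then gives a plan of total cost at most $\beta(1+\delta)B$. Its risk is at most $\beta/(\beta-1)$ times that of any plan of total cost at most $B$.

\section{Conclusion}

The worst-case validity of a counterfactual plan can be maximized exactly over separate convex action sets, and the optimal plan matches a clairvoyant planner. A shared budget makes the problem hard, but a relaxed budget allows a constant-factor approximation. Our results are theoretical. They impose diversity through the action sets and do not cover determinantal diversity penalties. We do not know whether the trade-off in Theorem~\ref{thm:budget} is optimal.

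\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proofs of Section~\ref{sec:bounds}}

For $W\in\Sym^{d+1}$, put $q_W(\zeta)=(\zeta,1)^\top W(\zeta,1)$, so that $\EE q_W(\zeta)=\Tr[W\Omega(\zeta)]$. For an affine function $\ell(\zeta)=a^\top\zeta+b$, put $[\ell]=\left[\begin{smallmatrix}0&a/2\\a^\top/2&b\end{smallmatrix}\right]$. Then $W\succeq[\ell]$ implies $q_W\ge\ell$. The proof of Theorem~\ref{thm:main} uses two lemmas. The first collects standard facts.

\begin{lemma}[Moment set]\label{lem:moments}
The law of $\msa+U^{1/\alpha}\zeta$ lies in $\B_\alpha$ if and only if $\Omega(\zeta)\in\mathcal V_\alpha$. The set $\mathcal V_\alpha$ is compact and convex, and it contains a matrix $\Omega^\circ\succ0$. Formula~\eqref{eq:h} holds for $\rho>0$.
\end{lemma}

\begin{proof}
The first claim follows from independence and $\EE U^{i/\alpha}=(1+i/\alpha)^{-1}$ for $i=1,2$.

In the variables $m=\mu-\msa$ and $M=\Sigma+mm^\top$, the set $\mathcal U$ is given by
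\[
M\succeq mm^\top,\qquad \Tr M+\Tr\covsa-2\Tr\big[(\covsa^{1/2}(M-mm^\top)\covsa^{1/2})^{1/2}\big]\le\rho^2.
\]
The map $(m,M)\mapsto M-mm^\top$ is matrix concave, and the trace of the square root is concave and monotone. So this set is convex, and so is its affine image $\mathcal V_\alpha$.

The square matrices $F$ with $FF^\top=\Sigma$ are $F=\Sigma^{1/2}O$ with $O$ orthogonal. The largest value of $\Tr[\covsa^{1/2}F]$ among them is $\|\covsa^{1/2}\Sigma^{1/2}\|_*=\Tr[(\covsa^{1/2}\Sigma\covsa^{1/2})^{1/2}]$. Hence
\[
\mathcal U=\big\{(\msa+m,FF^\top):\|m\|^2+\|F-\covsa^{1/2}\|_F^2\le\rho^2\big\}.
\]
This proves compactness. The choice $m=0$, $F=\covsa^{1/2}+\rho d^{-1/2}I$ gives $\Omega^\circ$.

Finally, $h_\alpha(W)$ is the maximum of $t+m^\top P_\alpha m+2w_\alpha^\top m+\Tr[F^\top P_\alpha F]$ over this ball. Quadratic optimization under one strictly feasible quadratic constraint has no duality gap, and the dual is attained \citep[Appendix~B]{boyd}. With $H=\gamma I-P_\alpha$, we obtain
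\[
h_\alpha(W)=\min_{\gamma\ge0}\Big\{t+\gamma(\rho^2-\Tr\covsa)+\sup_m\big(2w_\alpha^\top m-m^\top Hm\big)+\sup_F\Tr\big[2\gamma\covsa^{1/2}F-F^\top HF\big]\Big\}.
\]
Schur complements give~\eqref{eq:h}.
\end{proof}

The second lemma lets the affine pieces in a moment bound vary over convex sets. Its construction of an extremal distribution follows \citet{vbc}.

\begin{lemma}[Duality with variable pieces]\label{lem:dual}
Let $\mathcal A_1,\dots,\mathcal A_J$ be nonempty convex sets of affine functions on $\R^d$, and let $f(\zeta)=\max\{0,\max_j\inf_{\ell\in\mathcal A_j}\ell(\zeta)\}$. Then
\[
\sup_{\Omega(\zeta)\in\mathcal V_\alpha}\EE f(\zeta)=\inf\big\{h_\alpha(W):W\succeq0,\ \ W\succeq[\ell_j],\ \ell_j\in\mathcal A_j\ \ \forall j\big\}.
\]
\end{lemma}

\begin{proof}
The function $f$ is upper semicontinuous, hence measurable. Let $V$ be the right-hand side and $\mathcal F$ the set of feasible $W$. This set is nonempty, convex and closed under adding positive semidefinite matrices. Since $h_\alpha(W)\ge\Tr[W\Omega^\circ]\ge0$ on $\mathcal F$, the value $V$ is finite. Each $W\in\mathcal F$ satisfies $q_W\ge f$, so the left-hand side is at most $V$.

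For the converse, the minimax theorem applies to $\Tr[W\Omega]$ because $\mathcal V_\alpha$ is compact and convex \citep{sion}. It gives $\Omega\opt\in\mathcal V_\alpha$ with $V=\inf_{W\in\mathcal F}\Tr[W\Omega\opt]$. This is a convex problem in $(W,\ell_1,\dots,\ell_J)\in\Sym^{d+1}\times\prod_j\mathcal A_j$. Its matrix inequalities hold strictly when $W$ is a large multiple of $I$. By Slater's theorem, there are $\Lambda_0,\dots,\Lambda_J\succeq0$ with
\[
V=\inf_{W\in\Sym^{d+1}}\Tr\Big[W\Big(\Omega\opt-\sum_{j=0}^J\Lambda_j\Big)\Big]+\sum_{j=1}^J\inf_{\ell\in\mathcal A_j}\Tr\big[\Lambda_j[\ell]\big].
\]
Finiteness forces $\sum_{j=0}^J\Lambda_j=\Omega\opt$. Write $\Lambda_j=\left[\begin{smallmatrix}Z_j&z_j\\z_j^\top&\lambda_j\end{smallmatrix}\right]$, so that the $\lambda_j$ are nonnegative and sum to one. If $\lambda_j=0$, then $z_j=0$ and $\Tr[\Lambda_j[\ell]]=0$. Otherwise, put $\zeta_j=z_j/\lambda_j$. Then $Z_j\succeq\lambda_j\zeta_j\zeta_j^\top$ and $\Tr[\Lambda_j[\ell]]=\lambda_j\ell(\zeta_j)$.

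Let $\bar\zeta$ equal $\zeta_j$ with probability $\lambda_j$. We have shown that $\EE f(\bar\zeta)\ge V$ and that $\Omega\opt-\Omega(\bar\zeta)=\diag(\Xi,0)$ for some $\Xi\succeq0$. Add to $\bar\zeta$ an independent vector that is zero with probability $1-\varepsilon$ and has law $\mathcal N(0,\Xi/\varepsilon)$ otherwise. The sum $\zeta$ has $\Omega(\zeta)=\Omega\opt$, and $\EE f(\zeta)\ge(1-\varepsilon)V$ because $f\ge0$. Let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put
\[
D_j=\{\theta:\theta^\top x\le0\ \ \forall x\in\X_j\},\qquad \ell_y(\zeta)=1-\varphi(1,\msa^\top y)-y^\top\zeta,
\]
so that $[\ell_y]=A(1,y)$. Until Step~3, $V\opt$ denotes the infimum in~\eqref{eq:main}.

\emph{Step 1: the value of the program.} We claim that, for fixed $\zeta$,
\begin{equation}\label{eq:cond}
\Pr\big(\msa+U^{1/\alpha}\zeta\in D_j\big)=\max\Big\{0,\inf_{y\in\cone(\X_j)}\ell_y(\zeta)\Big\}.
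\end{equation}
If $\alpha=\infty$, then $\ell_y(\zeta)=1-y^\top(\msa+\zeta)$. The infimum is $1$ when $\msa+\zeta\in D_j$ and $-\infty$ otherwise, as required.

If $\alpha<\infty$, put $\tau_j=\min_{x\in\X_j}(-x^\top\zeta/\msa^\top x)$. The event in~\eqref{eq:cond} is $\{U^{1/\alpha}\tau_j\ge1\}$. Its probability is $1-\tau_j^{-\alpha}$ if $\tau_j>1$ and zero otherwise. Writing $y=bx/\msa^\top x$ with $b\ge0$ and $x\in\X_j$, we find
\[
\inf_{y\in\cone(\X_j)}\ell_y(\zeta)=\inf_{b\ge0}\Big\{1+b\tau_j-(\alpha+1)(b/\alpha)^{\frac\alpha{\alpha+1}}\Big\}=\begin{cases}1-\tau_j^{-\alpha}&\text{if }\tau_j>0,\\-\infty&\text{if }\tau_j\le0.\end{cases}
\]
In the first case the minimizer is $b=\alpha\tau_j^{-\alpha-1}$. This proves~\eqref{eq:cond}.

For fixed $\zeta$, the $J$ events in~\eqref{eq:cond} are nested, so the probability of their union is the largest of their probabilities. The sets $\mathcal A_j=\{\ell_y+c:y\in\cone(\X_j),\ c\ge0\}$ are convex because $\varphi$ is concave. Lemmas~\ref{lem:moments} and~\ref{lem:dual} now give
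\begin{equation}\label{eq:union}
\sup_{\QQ\in\B_\alpha}\QQ(D_1\cup\dots\cup D_J)=V\opt.
\end{equation}

\emph{Step 2: recovering a plan.} Let $(W,y)$ be feasible with $y_j=\kappa_jx_j$. It is then also feasible for the singleton action sets $\{x_1\},\dots,\{x_J\}$. Applying~\eqref{eq:union} to these singletons gives
\[
R_\alpha(\{x_j\})\le\sup_{\QQ\in\B_\alpha}\QQ\big(\exists j:\tilde\theta^\top x_j\le0\big)\le h_\alpha(W).
\]

\emph{Step 3: attainment.} The feasible set is closed, since the cone of a compact set that avoids the origin is closed. The function $h_\alpha$ is continuous. As $h_\alpha(W)\ge\lambda_{\min}(\Omega^\circ)\Tr W$, the matrix $W$ is bounded on each sublevel set. The weighted AM--GM inequality gives $\varphi(s,b)\le s+b$, which is trivial for $\alpha=\infty$. Therefore
\begin{equation}\label{eq:bounded}
W\succeq A(s,y)\quad\Longrightarrow\quad q_W(\zeta)\ge-y^\top(\msa+\zeta)\ \ \forall\zeta\quad\Longrightarrow\quad\|y\|\le\max_{\|\msa+\zeta\|=1}q_W(\zeta).
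\end{equation}
So the sublevel sets are compact and the minimum is attained. By Step~2, some plan has validity at least $1-V\opt$.

\emph{Step 4: the clairvoyant bound.} No plan has validity above the right-hand side of~\eqref{eq:minimax}. It remains to show that this side is at most $1-V\opt$. Equivalently, we need $\sup_{\QQ\in\B_\alpha}\QQ(\bigcup_jD_j')\ge V\opt$, where $D_j'=\{\theta:\theta^\top x<0\ \forall x\in\X_j\}$. For $\alpha<\infty$ this follows from~\eqref{eq:union}, because $U^{1/\alpha}\tau_j=1$ has probability zero.

Let $\alpha=\infty$. Separating $\X_j$ from the origin gives $u_j\in D_j'$, and $D_j+\eta u_j\subseteq D_j'$ for all $\eta>0$. Take any $\zeta$ with $\Omega(\zeta)\in\mathcal V_\infty$. Put $\zeta_\eta=\zeta+\eta u_j$ if $j$ is the least index with $\msa+\zeta\in D_j$, and $\zeta_\eta=\zeta$ if there is no such index. Then $\Omega(\zeta_\eta)\to\Omega(\zeta)$ as $\eta\to0$. Fix $\varepsilon\in(0,1)$. For small $\eta$, the matrix
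\[
\Omega^\circ+\tfrac{1-\varepsilon}\varepsilon\big(\Omega(\zeta)-\Omega(\zeta_\eta)\big)
\]
is positive definite with last diagonal entry one, so it is the moment matrix of a Gaussian law. Mix the law of $\zeta_\eta$ and this Gaussian with weights $1-\varepsilon$ and $\varepsilon$. The mixture has moment matrix $(1-\varepsilon)\Omega(\zeta)+\varepsilon\Omega^\circ\in\mathcal V_\infty$. Its translate by $\msa$ lies in $\B$ and gives $\bigcup_jD_j'$ mass at least $(1-\varepsilon)\Pr(\msa+\zeta\in\bigcup_jD_j)$. Let $\varepsilon\to0$ and use~\eqref{eq:union}.
\end{proof}

Our examples and reductions use the following estimate. Its upper bound is of the type studied by \citet{olkin}. Its lower bound adapts the square-root measurement from quantum state discrimination \citep{hausladen}. Note that multiplying a counterfactual by a positive number does not change the risk.

\begin{lemma}[Nuclear norm estimate]\label{lem:nuclear}
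Let $\rho=0$ and $\covsa=\sigma^2I$. Let $X$ have columns $x_1,\dots,x_k$ with $\msa^\top x_j=1$, and put $G=X^\top X$ and $s=\sigma^2\|X\|_*^2/k$. Then $R_\infty(\{x_j\})\ge s/(1+s)$. If $G^{1/2}$ has constant diagonal, then also $R_\infty(\{x_j\})\le s$.
\end{lemma}

\begin{proof}
Take the polar decomposition $X=OG^{1/2}$, where $O^\top X=G^{1/2}$ and $OO^\top\preceq I$. Let $o_j$ be the columns of $O$, and let $g_j=o_j^\top x_j=(G^{1/2})_{jj}$, which is positive since $x_j\ne0$. As $\sum_jg_j=\|X\|_*$, the number $s'=\sigma^2\|g\|^2$ is at least $s$.

Let $\zeta$ equal $-o_j/g_j$ with probability $\sigma^2g_j^2/(1+s')$ for $j\in[k]$, and $\sigma^2Og$ with probability $1/(1+s')$. Then
\[
\EE\zeta=0,\qquad\EE\zeta\zeta^\top=\frac{\sigma^2}{1+s'}\,O(I+\sigma^2gg^\top)O^\top\preceq\sigma^2I,\qquad x_j^\top(\msa-o_j/g_j)=0.
\]
Any $W$ that is feasible in~\eqref{eq:main} for the singletons has $q_W\ge0$ and $q_W(-o_j/g_j)\ge1$. Thus $h_\infty(W)\ge\EE q_W(\zeta)\ge s'/(1+s')$, and Theorem~\ref{thm:main} gives the lower bound.

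For the upper bound, let $\zeta=\tilde\theta-\msa$. If the plan is invalid, then for some $j$ the Cauchy--Schwarz inequality gives
\[
1<(x_j^\top\zeta)^2=(e_j^\top G^{1/2}O^\top\zeta)^2\le g_j\,\zeta^\top OG^{1/2}O^\top\zeta.
\]
When all $g_j$ equal $\|X\|_*/k$, the last expression does not depend on $j$ and has expectation $s$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:geometry}]
(i) Let $\msa=(1,0)$ and $\covsa=\sigma^2I$, where $p=1/(1+2\sigma^2)$. Put $u=(1,1)$ and $v=(1,-1)$. By Cantelli's inequality, the plans $(3u,u)$ and $(v,3v)$ have validity at least $p$. Their midpoint rescales to $((1,\frac12),(1,-\frac12))$, whose matrix has singular values $\sqrt2$ and $1/\sqrt2$. By Lemma~\ref{lem:nuclear}, its validity is at most $1/(1+9\sigma^2/4)<p$.

(ii) Let $(W,\{\kappa_jx_j\})$ and $(W',\{\kappa_j'x_j'\})$ solve~\eqref{eq:main} for the two lists of singletons. If $\kappa_j=0$, then $W\succeq A(1,0)$ and $h_\alpha(W)\ge\Tr[W\Omega^\circ]\ge1$, which contradicts positive validity. So all $\kappa_j$ and $\kappa_j'$ are positive. Define
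\[
x_j(t)=\frac{(1-t)\kappa_jx_j+t\kappa_j'x_j'}{(1-t)\kappa_j+t\kappa_j'}.
\]
The convex combination of the two solutions is feasible in~\eqref{eq:main} and yields the plan $\{x_j(t)\}$. By Theorem~\ref{thm:main} and convexity of $h_\alpha$, its risk is at most $(1-t)h_\alpha(W)+th_\alpha(W')$. For the last claim, take $\{x_j'\}$ to be a global maximizer and let $t\to0$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:corr}}

\begin{proof}[Proof of Proposition~\ref{prop:maha}]
Let $e_0,\dots,e_{J+1}$ be the standard basis. Take $\msa=e_0$, $\covsa=\sigma^2I$ with $\sigma^2=J^{-1/2}$, $\Delta=1$ and $x_j=e_0+e_j+e_{J+1}$. Every ball contains $e_0+e_{J+1}$. By Cantelli's inequality, the optimal validity is at least $1/(1+2\sigma^2)$.

The Mahalanobis correction minimizes the angle to $e_0$ over each ball. Put $x_j'=(4e_0+e_j+e_{J+1})/3$. The vector $x_j-x_j'=(-e_0+2e_j+2e_{J+1})/3$ has unit length and is orthogonal to $x_j'$. So the $j$-th ball lies in the half-space $(x_j-x_j')^\top x\ge0$ and meets its boundary only at $x_j'$. Every $x$ in the ball therefore satisfies
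\[
e_0^\top x\le2(e_j+e_{J+1})^\top x\le\sqrt8\,\|x-(e_0^\top x)e_0\|,
\]
with equality throughout exactly when $x=x_j'$. Thus $\{x_j'\}$ is the Mahalanobis correction. The rescaled vectors $e_0+(e_j+e_{J+1})/4$ have Gram matrix $G\succeq I/16$, so $\|X\|_*\ge J/4$. Lemma~\ref{lem:nuclear} bounds their validity by $1/(1+\sigma^2J/16)$.
\end{proof}

The second part of Theorem~\ref{thm:hard} relies on the following result. The density of a graph on $k$ vertices is its number of edges divided by $\binom k2$.

\begin{theorem}[{\citealp[Theorem~1]{manurangsi}}]\label{thm:dks}
Assume Almost-ETH and fix $\varepsilon\in(0,1)$. Given a graph on $n$ vertices and $k\le n$, no polynomial-time algorithm distinguishes the case in which there is a $k$-clique from the case in which every $k$-vertex subgraph has density at most $2^{-(\log n)^{1-\varepsilon}}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
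\emph{A common construction.} Let $x_1,\dots,x_J\in\{0,1\}^d$ each have $N<d$ ones, and fix $\eta\in(0,1)$ and $K<J$. Put $\msa=\mathbf 1/N$, $\covsa=\sigma^2I$, $\rho=0$ and $\bar x=(N/d)\mathbf 1$. Then
\[
\msa^\top x_j=\msa^\top\bar x=1,\qquad\|\bar x\|^2=N^2/d,\qquad\|x_j-\bar x\|^2=N-N^2/d.
\]
For (C), take a multiple $\Delta$ of $1/(2d)$ with $N-N^2/d\le\Delta^2<N$. One exists because the admissible interval has length at least $1/(2d)$. For (P), put $\delta=\eta/(J+1)$, let $\X_j$ be the segment from $x_j$ to $\delta\bar x$, and let $B=K\|x_1-\delta\bar x\|_1$. For $S\subseteq[J]$, let $X_S$ have columns $x_j$, $j\in S$, and put $\nu(S)=\|X_S\|_*/\sqrt N$. Both problems have the following properties.
\begin{itemize}
\item[(a)] If $|S|=J-K$, the optimal risk is at most $R_\infty(\{x_j\}_{j\in S})+\sigma^2N^2/d$.
\item[(b)] For every feasible plan, there is a set $S$ of size $J-K$ such that, for each nonempty $T\subseteq S$ with $\nu(T)\ge\eta|T|$, the risk of the plan is at least
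\[
s_T/(1+s_T),\qquad\text{where }s_T=\sigma^2N(\nu(T)-\eta|T|)^2/|T|.
\]
\end{itemize}
For (a), move the counterfactuals outside $S$ to $\bar x$ in (C), or to $\delta\bar x$ in (P). Then apply the union bound and Chebyshev's inequality.

For (b), we claim that at least $J-K$ counterfactuals lie within $\eta\sqrt N$ of their original positions, once rescaled so that $\msa^\top x=1$. This is clear in (C). In (P), write $x_j'=(1-t_j)x_j+t_j\delta\bar x$. The budget constraint reads $\sum_jt_j\le K$, so at most $K$ indices have $t_j>K/(K+1)$. For any other index, $x_j'$ rescales to $(1-\tau)x_j+\tau\bar x$ with $\tau\le\delta/(1-t_j)\le\eta$. This proves the claim. The rescaled columns indexed by $T$ thus have nuclear norm at least $\sqrt N(\nu(T)-\eta|T|)$. Deleting counterfactuals cannot increase the risk, so Lemma~\ref{lem:nuclear} gives (b).

\emph{NP-hardness.} We reduce from the problem of deciding whether a graph on $n$ vertices has a $k$-clique, where $2\le k\le n$. Set
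\[
J=n,\quad K=n-k,\quad N=32n^4,\quad\omega=\frac1{32N^2},\quad d=\frac{kN}\omega,\quad\eta=\frac\omega k,\quad\sigma^2=\frac\omega{k^2N}.
\]
Assign one coordinate to each edge. For a vertex $v$, let $x_v$ have ones at its incident edges and at $N-\deg v$ private coordinates. Then $X_S^\top X_S$ is $NI$ plus the adjacency matrix of the subgraph induced by $S$.

Let $|S|=k$, and let this subgraph have $e(S)$ edges. Its eigenvalues $a_i$ satisfy $|a_i|\le n$, $\sum_ia_i=0$ and $\sum_ia_i^2=2e(S)$. We have $\nu(S)=\sum_i\sqrt{1+a_i/N}$, and $|\sqrt{1+u}-1-u/2+u^2/8|\le|u|^3$ for $|u|\le1/2$. Hence
\[
|\nu(S)-k+8\omega\,e(S)|\le n^4/N^3=\omega.
\]
Put $\nu_0=k-8\omega\binom k2\in[1,k-8\omega]$ and $c=\sigma^2N/k=\omega/k^3$.

If $S$ is a clique, then $(X_S^\top X_S)^{1/2}$ has constant diagonal by symmetry. By (a) and Lemma~\ref{lem:nuclear}, the optimal risk is at most $c(\nu_0+\omega)^2+c\omega\le c(\nu_0+2\omega)^2$.

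If there is no $k$-clique, then $\nu(S)\ge\nu_0+7\omega$ for every $S$ of size $k$. By (b) with $T=S$, the optimal risk is at least $s/(1+s)$, where $s=c(\nu_0+6\omega)^2\le\omega/k$. This exceeds $c(\nu_0+2\omega)^2$, because
\[
\Big(\frac{\nu_0+6\omega}{\nu_0+2\omega}\Big)^2\ge1+\frac{8\omega}k>1+s.
\]
The dimension and all numerators and denominators are polynomial in $n$. Both problems are therefore strongly NP-hard.

\emph{Inapproximability.} Take an instance of Theorem~\ref{thm:dks} with parameter $\varepsilon/2$, and put $\gamma=2^{-(\log n)^{1-\varepsilon/2}}$. We may assume that $n\ge4$, that $k\ge2$, and that the number $J$ of edges is at least $\binom k2$. Give each edge $uv$ the counterfactual $e_u+e_v$, and set
\[
d=n,\qquad N=2,\qquad K=J-\tbinom k2,\qquad\sigma^2=1/n,\qquad\eta=1/4.
\]
Suppose that $C$ is a $k$-clique, and let $\zeta=\tilde\theta-\msa$. If the counterfactual of an edge $uv$ of $C$ is rejected, then $1<(\zeta_u+\zeta_v)^2\le2\sum_{i\in C}\zeta_i^2$. By Markov's inequality and (a), the optimal risk is at most $2k\sigma^2+4\sigma^2/n\le3k\sigma^2$.

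Suppose instead that every $k$-vertex subgraph has density at most $\gamma$. Let the $\binom k2$ edges in the set $S$ of (b) touch $r\ge k$ vertices. Averaging over the $k$-subsets of these vertices gives $\binom k2/\binom r2\le\gamma$, so $r\ge k/\sqrt{2\gamma}$. Let $T\subseteq S$ be an inclusion-minimal set of edges covering the $r$ vertices. Then $|T|\ge r/2$, and each edge of $T$ has an endpoint on no other edge of $T$. Consequently $X_T^\top X_T\succeq I$ and $\nu(T)\ge|T|/\sqrt2$, which gives $s_T\ge\sigma^2|T|/4\ge\sigma^2r/8$. Since $\sigma^2r\le1$, the risk is at least $\sigma^2r/16$.

The optimal risks in the two cases differ by a factor of at least $1/(48\sqrt{2\gamma})$. For large $n$, this exceeds $2^{(\log d)^{1-\varepsilon}}$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:budget}}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
Let $\{x_j^*\}$ be any plan within the budget, and let $k_j^*$ be the least $k$ with $x_j^*\in\X_{jk}$. Let $(W,y)$ solve~\eqref{eq:main} for the singletons of this plan. Set $(s_{jk},y_{jk})=(0,0)$ for $k<k_j^*$ and $(s_{jk},y_{jk})=(1,y_j)$ for $k\ge k_j^*$. This point is feasible in~\eqref{eq:budget}, since $A(0,0)=0$ and the last constraint telescopes to $\sum_jc_j(x_j^*)\le B$. Its value is the risk of the plan. So the value of~\eqref{eq:budget} is at most $R\opt(B)$. It is attained by~\eqref{eq:bounded}, as in Step~3 above.

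Now take an optimal solution. For $k<k_j$ we have $1<\beta(1-s_{jk})$, and therefore
\[
c_j(x_j)\le c_{j0}+\sum_{k<k_j}(c_{j,k+1}-c_{jk})\le\beta\Big[c_{j0}+\sum_{k<n_j}(c_{j,k+1}-c_{jk})(1-s_{jk})\Big].
\]
Summing over $j$ gives the budget bound. Since $W\succeq0$ and $A$ is positively homogeneous,
\[
\frac\beta{\beta-1}W\succeq\frac1{s_{jk_j}}W\succeq A\big(1,\,y_{jk_j}/s_{jk_j}\big)\qquad\forall j\in[J].
\]
Theorem~\ref{thm:main} for the action sets $\X_{jk_j}$ yields $R_\alpha(\{x_j\})\le\frac\beta{\beta-1}h_\alpha(W)\le\frac\beta{\beta-1}R\opt(B)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:partial}]
Let $\X_{j0}$ contain only $x_j$, and let $\X_{j1}$ be the ball of radius $\Delta$ around it. Take $c_{j0}=0$, $c_{j1}=1$ and $B=K$. A counterfactual moves only if $1-s_{j0}>1/\beta$, so fewer than $\beta K$ move. Apply Theorem~\ref{thm:budget} with $\beta=2$ and with $\beta=(K+1)/K$.
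\end{proof}

\section{Extension to Nonlinear Classifiers}\label{app:nonlinear}

The comparison with a clairvoyant planner does not require a linear score. Let the classifier accept $x$ when $g(\theta,x)>0$. Let $\X_1,\dots,\X_J$ be arbitrary nonempty sets, which may encode categorical features. For subsets $S_j\subseteq\X_j$, define
\[
C(S_1,\dots,S_J)=\inf_{\QQ\in\B}\QQ\big(\forall j\in[J]\ \ \exists x\in S_j:\ g(\tilde\theta,x)>0\big).
\]
The next theorem is a probabilistic counterpart of results on finitely adaptable \citep{kadapt} and static \citep{marandi} decisions in robust optimization. Part (i) applies to $g(\theta,x)=\theta^\top\phi(x)$ for any feature map $\phi$.

\begin{theorem}[Nonlinear scores]
Suppose that $g(\cdot,x)$ is continuous and quasiconvex on $\R^d$ for every $x$, and let $\varepsilon>0$.
\begin{itemize}
\item[(i)] There are sets $S_j\subseteq\X_j$ with $|S_j|\le d+1$ and $C(S_1,\dots,S_J)\ge C(\X_1,\dots,\X_J)-\varepsilon$.
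\item[(ii)] If, in addition, each $\X_j$ is convex and $g(\theta,\cdot)$ is continuous and quasiconcave on it for every $\theta$, then the $S_j$ can be singletons.
\end{itemize}
\end{theorem}

\begin{proof}
Write $C=C(\X_1,\dots,\X_J)$. We may assume that $C>\varepsilon$. The set $D_j=\{\theta:g(\theta,x)\le0\ \forall x\in\X_j\}$ is closed and convex. Let $\mathcal A_j$ consist of the affine functions of $\theta$ that are at least one on $D_j$. Their infimum is one on $D_j$, and by separation it is $-\infty$ elsewhere. For $\eta\in(0,1)$, Lemma~\ref{lem:dual} with $\alpha=\infty$ and $\theta=\msa+\zeta$ gives $\ell_j\in\mathcal A_j$ such that
\[
\EE_\QQ\max\{0,\ell_1(\tilde\theta),\dots,\ell_J(\tilde\theta)\}\le1-C+\eta\qquad\forall\QQ\in\B.
\]
The set $E=\{\theta:\|\theta\|\le r,\ \ell_j(\theta)\le1-\eta\ \forall j\}$ is compact, convex and disjoint from every $D_j$. Second moments are bounded on $\B$. For small $\eta$ and large $r$, Markov's inequality therefore gives
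\[
\QQ(E)\ge1-\frac{1-C+\eta}{1-\eta}-\eta\ge C-\varepsilon\qquad\forall\QQ\in\B.
\]

(i) For fixed $j$, the compact convex sets $\{\theta\in E:g(\theta,x)\le0\}$, $x\in\X_j$, have empty intersection. By Helly's theorem, at most $d+1$ of them already have empty intersection. Let $S_j$ consist of their indices $x$. Then every $\theta\in E$ accepts a member of every $S_j$.

(ii) The function $\sup_{x\in\X_j}g(\cdot,x)$ is lower semicontinuous and positive on $E$, so its minimum over $E$ is positive. The minimax theorem of \citet{sion} applies to a separately continuous quasiconvex--quasiconcave function on a product of convex sets, one of which is compact. It gives $x_j\in\X_j$ with $\min_{\theta\in E}g(\theta,x_j)>0$. Take $S_j=\{x_j\}$.
\end{proof}

\end{document}
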